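\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\let\eps=\varepsilon
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}} \def\cR{\mathcal{R}} \def\cW{\mathcal{W}}
\def\cZ{\mathcal{Z}} \def\cO{\mathcal{O}}
\def\la{\mathsf{a}} \def\lb{\mathsf{b}} \def\lc{\mathsf{c}}
\def\col{\mathop{\mathrm{col}}\nolimits}
\def\cond{\mathop{\mathrm{cond}}\nolimits}
\def\node#1{\langle #1\rangle}
\def\tol{\mathtt{tol}}

\begin{document}
\title{Alternating minimal energy methods with truncated residuals: a threshold for the enrichment rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The alternating minimal energy (AMEn) solver for linear systems in the tensor train (TT) format expands each core by $\rho$ vectors taken from the residual. It is normally run with a small constant $\rho$. We show that with the SVD choice of these vectors, $\rho$ must grow linearly with the dimension $d$ in the worst case.

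Fix $\kappa>1$, $r\ge2$ and $0<\eps<1$, and put $\gamma=(\kappa-1)^2/(4\kappa)$. We consider symmetric positive definite systems with condition number at most $\kappa$ and a solution of TT--ranks at most $r$. The algorithm works in exact arithmetic, without rounding or padding of the bases. If $\rho\ge(1+\eps)(\gamma+1)rd$, the energy is halved in $\cO(\kappa d/\eps^2)$ sweeps from any initial guess. If $\rho+1\le(1-\eps)\gamma(r-1)d$, there is a system with mode sizes and TT--ranks $\cO(\rho)$ on which exponentially many (in $d$) forward sweeps, started from the rank-one right-hand side, remove at most a fraction $\eps$ of the energy. For sweeps of alternating direction this holds in half of the range of $\rho$. If the residual is deflated against the current basis, the factor $\gamma+1$ improves to $\gamma$, and the bounds for forward sweeps differ only by $r$ versus $r-1$.

When SVD rounding with a fixed tolerance is added, a second example, with $r\ge\rho+3$ and $d$ large and even, makes every enrichment rule fail from every initial guess of ranks at most $\rho+1$.
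\end{abstract}

\section{Introduction}
In this paper we ask how far the convergence theory of Dolgov and Savostyanov~\cite{ds2} can be extended to the setting in which their algorithm is actually used. The \emph{alternating minimal energy} (AMEn) method~\cite{ds1,ds2,ds3} solves a linear system $Ax=y$ with $n^d$ unknowns in the \emph{tensor train} (TT) format~\cite{tt}. It optimizes one TT--core at a time, and then \emph{enriches} this core by vectors which represent the residual. Related basis expansions are used in the density matrix renormalization group (DMRG)~\cite{white,hubig,cbe,mo}.

For a symmetric positive definite (SPD) matrix, global convergence is proved in~\cite[Thm.~2]{ds2}, provided that the residuals are approximated with a sufficient relative \emph{accuracy}. In computations one prescribes the \emph{enrichment rank} $\rho$ instead, and values $\rho\le5$ are reported to be usually enough~\cite[Sec.~4.3]{ds2}. A small $\rho$ is what keeps the ranks of the iterates under control. One would therefore like to prove that a small $\rho$ gives fast convergence, at least when $A$ is well conditioned and the solution has small ranks.

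We are not aware of an earlier answer to this question. The theory of alternating optimization with fixed ranks in~\cite{ru} is local. Rank and convergence guarantees such as~\cite{bs} concern other iterations. Stagnation has been demonstrated numerically for methods with no enrichment or a purely local one~\cite{ds2,hubig,mo}, and global enrichment is the usual remedy. For the eigenvalue version of AMEn, a recent numerical study~\cite{blomquist} finds that a small residual rank can become less effective when the ranks of the iterates are increased quickly.

We show that the answer is negative, and locate the rank at which it becomes positive. Let $\cond A\le\kappa$, let the solution have TT--ranks at most $r$, and put
\begin{equation}\label{eq:gamma}
 \gamma=\frac{(\kappa-1)^2}{4\kappa}.
\end{equation}
The first two results concern the SVD--based enrichment in exact arithmetic, without rounding or padding of the bases, for fixed $\kappa>1$, $r\ge2$ and $0<\eps<1$.
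\begin{itemize}
\item If $\rho+1\le(1-\eps)\gamma(r-1)d$, then AMEn started from $y$ can stagnate for exponentially many forward sweeps (Theorem~\ref{thm:lower}). This is the main result. For a constant $\rho$, the mode sizes and all TT--ranks of the data are independent of $d$, the solution may have rank two, and $\kappa$ may be arbitrarily close to one.
\item If $\rho\ge(1+\eps)(\gamma+1)rd$, every sweep removes at least a fraction of order $\eps^2/(\kappa d)$ of the energy (Theorem~\ref{thm:upper}). With a deflated residual, $\rho\ge(1+\eps)\gamma rd+r$ is enough. For comparison, the bound of~\cite{ds2} combined with the Kantorovich inequality guarantees the fraction $(1+\gamma)^{1-d}$ when the residual is not truncated at all.
\item If the iterates are rounded with a fixed tolerance, and $d$ is large and even, then no enrichment rule with $\rho\le r-3$ converges on a certain system, from any initial guess of ranks at most $\rho+1$ (Theorem~\ref{thm:round}). This covers all three strategies proposed in~\cite[Sec.~4]{ds2}.
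\end{itemize}
Thus, for large $\kappa$ and $r$, the worst--case number of forward sweeps changes from exponential to linear in $d$ at $\rho\approx\kappa rd/4$.

Several ingredients are borrowed. The upper bound combines the orthogonal splitting from the analysis of TT--SVD~\cite{tt} with the duality of the spectral and nuclear norms, as in greedy low--rank minimization~\cite{geco}. Quadratic problems in which each step uncovers only neighboring coordinates are a classical source of lower bounds~\cite{nesterov}; we use an exponentially large tree encoded by an operator of small TT--rank. The last example uses the well--known fact that a product of entangled pairs has a small overlap with all low--rank tensor trains, cf.~\cite{schuch}.

Section~\ref{sec:def} fixes the notation and the algorithm. Section~\ref{sec:upper} proves the convergence estimate, and Section~\ref{sec:lower} builds the example which shows its sharpness. Rounding is treated in Section~\ref{sec:round}.

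\section{Notations and definitions}\label{sec:def}
Vectors are elements of $(\R^n)^{\otimes d}$ with the Euclidean scalar product. The $k$-th \emph{unfolding} of $x$ is the matrix whose rows are indexed by the first $k$ indices of $x$, and whose columns by the others. Its column space is $\col_k x$, and its rank is the $k$-th TT--rank of $x$. The TT--ranks of an operator are defined in the same way, with the row and column index of each mode grouped together. The matrix $A$ is always SPD, $x_\star=A^{-1}y$, and the \emph{energy} is $J(x)=\|x_\star-x\|_A^2$.

We describe AMEn in terms of subspaces. A TT--representation of the initial guess $t$ defines the right \emph{interface spaces} $\cR_k\subset(\R^n)^{\otimes(d-k)}$, which satisfy
$$
 \cR_d=\R,\qquad \cR_{k-1}\subset\R^n\otimes\cR_k,\qquad t\in\R^n\otimes\cR_1 .
$$
They are called \emph{minimal} if they are the row spaces of the unfoldings of $t$. A \emph{forward sweep} builds left interface spaces $\cL_k\subset\cL_{k-1}\otimes\R^n$. It starts from $\cL_0=\R$, $u_0=t$, and performs the following steps for $k=1,\ldots,d$.
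\begin{enumerate}
\item \emph{Update.} Let $u_k$ minimize $J$ on $\cW_k=\cL_{k-1}\otimes\R^n\otimes\cR_k$, and put $z_k=y-Au_k$.
\item \emph{Expand} (if $k<d$). Put $\cL_k=\col_k u_k+\cZ_k$, where $\dim\cZ_k\le\rho$.
\end{enumerate}
The result is $x=u_d$. Note that $u_{k-1}\in\cW_k$.

Let $P_k$ and $\Pi_k$ be the orthogonal projectors onto $\cL_k\otimes(\R^n)^{\otimes(d-k)}$ and $\col_k u_k\otimes(\R^n)^{\otimes(d-k)}$, respectively. In the SVD--based enrichment, $\cZ_k$ is spanned by $\rho$ dominant left singular vectors of the $k$-th unfolding of
$$
 P_{k-1}z_k\quad\text{(\emph{plain} version)}\qquad\text{or}\qquad
 (P_{k-1}-\Pi_k)z_k\quad\text{(\emph{deflated} version)}.
$$
The plain version is Algorithm~1 of~\cite{ds2} with the residual approximation of~\cite[Sec.~4.1]{ds2}. The deflated one spends no vectors on directions which the core already contains, in the spirit of~\cite{cbe,mo}.

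All operations are exact. Only singular vectors with nonzero singular values are used, and a linearly dependent set is not \emph{padded} with arbitrary vectors when it is orthogonalized.

Sweeps can be chained in two ways. With \emph{forward} sweeps, the next sweep uses the minimal right interfaces of $x$. With \emph{alternating} sweeps, the next sweep is the mirror image of the previous one and uses the spaces $\cL_k$ as its fixed interfaces.

\section{Convergence above the threshold}\label{sec:upper}
A truncation to rank $\rho$ may discard most of the residual in the Frobenius norm. The discarded part is, however, small in the spectral norm. It is also orthogonal to the iterate, so it interacts with the error only through $x_\star$, which has low rank. This leads to the following estimate.

\begin{theorem}\label{thm:upper}
Let $\cond A\le\kappa$ and let the TT--ranks of $x_\star$ be at most $r$. Put
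$$
 q^2=\frac{(\gamma+1)(d-1)r}{\rho+1}\quad\text{(plain)},\qquad
 q^2=\frac{\gamma(d-1)r}{\rho+1-r}\quad\text{(deflated, $\rho\ge r$)}.
$$
If $q<1$, then a sweep from any initial guess $t$ gives
$$
 J(x)\le\left(1+\frac{(1-q)^2}{9\kappa d}\right)^{-1}J(t).
$$
\end{theorem}

\begin{proof}
Scale the system so that the spectrum of $A$ lies in $[1,\kappa]$. Then $\|v\|\le\|v\|_A$ and $\|Av\|\le\sqrt\kappa\|v\|_A$ for all $v$. Let $e=x_\star-x\ne0$ and $z=Ae$. The Kantorovich inequality reads
\begin{equation}\label{eq:kant}
 \|z\|^2\|e\|^2\le(1+\gamma)\|e\|_A^4 .
\end{equation}
The corrections $\delta_k=u_k-u_{k-1}$ satisfy $\|\delta_k\|_A^2=J(u_{k-1})-J(u_k)$, and hence
\begin{equation}\label{eq:Lambda}
 \Lambda=\sum_{k=1}^d\|\delta_k\|_A\le\sqrt{d\,\bigl(J(t)-J(x)\bigr)}.
\end{equation}

The projectors $Q_k=P_{k-1}-P_k$, $k=1,\ldots,d-1$, are mutually orthogonal. The last update gives $P_{d-1}z=0$. Since $z_k=z+\sum_{j>k}A\delta_j$, we have
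$$
 z=\sum_{k=1}^{d-1}Q_kz=\sum_{k=1}^{d-1}Q_kz_k-\sum_{j=2}^d(I-P_{j-1})A\delta_j .
$$
The projector $Q_k$ acts on the first $k$ modes only, and $Q_kx=0$. Therefore the $k$-th unfolding of $Q_ke=Q_kx_\star$ has rank at most $r$. Let $\sigma$ be the maximum over $k$ of the spectral norm of the $k$-th unfolding of $Q_kz_k$. Then $(Q_kz_k,e)\le\sigma\sqrt r\|Q_ke\|$, and by the Cauchy--Schwarz inequality
\begin{equation}\label{eq:main}
 \|e\|_A^2=(z,e)\le\sigma\sqrt{(d-1)r}\,\|e\|+\sqrt\kappa\,\Lambda\|e\| .
\end{equation}
Each of these spectral norms is at most the $(\rho+1)$-th singular value of the matrix from which $\cZ_k$ is computed.

In the plain version this gives $\sigma\sqrt{\rho+1}\le\max_k\|z_k\|\le\|z\|+\sqrt\kappa\Lambda$.

In the deflated version put $\lambda=(z,e)/\|e\|^2\in[1,\kappa]$. As $(P_{k-1}-\Pi_k)u_k=0$, we can write
$$
 (P_{k-1}-\Pi_k)z_k=\lambda(P_{k-1}-\Pi_k)x_\star+(P_{k-1}-\Pi_k)(A-\lambda I)(x_\star-u_k).
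$$
The $k$-th unfolding of the first term has rank at most $r$. By Weyl's inequality,
$$
 \sigma\sqrt{\rho+1-r}\le\max_k\|(A-\lambda I)(x_\star-u_k)\|\le\|z-\lambda e\|+(\kappa-1)\Lambda .
$$
Here $\kappa-1=2\sqrt{\gamma\kappa}$, and $\|z-\lambda e\|^2\|e\|^2=\|z\|^2\|e\|^2-\|e\|_A^4$.

Using~\eqref{eq:kant} and $q<1$, in both versions we obtain
$$
 \sigma\sqrt{(d-1)r}\,\|e\|\le q\|e\|_A^2+2\sqrt\kappa\,\Lambda\|e\| .
$$
Now~\eqref{eq:main} gives $(1-q)\|e\|_A\le3\sqrt\kappa\Lambda$. By~\eqref{eq:Lambda}, $(1-q)^2J(x)\le9\kappa d\,(J(t)-J(x))$, which is the claim.
\end{proof}

\begin{remark}
The estimate does not depend on the mode size, or on the TT--ranks of $A$, $y$ and $t$. In particular, the rank of the residual may be much larger than $\rho$.
\end{remark}

\section{Stagnation below the threshold}\label{sec:lower}
\subsection{Statement and idea}
The factor $d$ in the condition $q<1$ comes from one application of the Cauchy--Schwarz inequality, and could be suspected to be an artifact. The next theorem shows that it is necessary, and that the penalty for a smaller $\rho$ is exponential.

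\begin{theorem}\label{thm:lower}
For every $\kappa>1$ and $0<\eps<1$ there are constants $C,c>0$ with the following property. Let $r\ge2$, $\rho\ge1$, $N\ge1$ and $d$ be integers such that
\begin{equation}\label{eq:d}
 d\ge(1+\eps)\frac{\rho+1}{\gamma(r-1)}+C\log(2\rho N).
\end{equation}
Then there is an SPD system $Ax=y$ in $d$ dimensions such that
\begin{enumerate}
\item $\cond A\le\kappa$, the mode size is at most $4(\rho+r)$, and the TT--ranks of $A$ are $\cO(r(\rho+r))$;
\item $y$ is a coordinate vector, and the TT--ranks of $x_\star$ are at most $r$;
\item if plain or deflated AMEn is started from $t=y$ with minimal interfaces, then after each of the first $N$ forward sweeps
$$
 J(x)\ge(1-\eps)J(t),\qquad \|x_\star-x\|\ge c\|x_\star\| .
$$
\end{enumerate}
The same holds for alternating sweeps if the right-hand side of~\eqref{eq:d} is doubled.
\end{theorem}

In particular, if $\rho+1\le(1-\eps)\gamma(r-1)d$, the stagnation lasts for $\lfloor\exp(\eps^2d/C)/(2\rho)\rfloor$ forward sweeps.

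The residual in the example has three parts.
\begin{itemize}
\item The \emph{signal} $s$ is the missing part of the solution. It is spread along the train, so that each core sees $r-1$ new singular values whose squares are of order $1/((r-1)d)$.
\item The \emph{shield} $h$ supplies $\rho$ slightly larger singular values, so the SVD discards the signal piece by piece. The shield arises because $As$ is not parallel to $s$. The Kantorovich inequality limits its squared relative norm to $\gamma$, which explains the threshold. Further along the train, the truncations make the shield exponentially small.
\item The \emph{decoy} is the residual of an auxiliary problem on an exponentially large tree. It displaces what remains of the shield, so the shield never enters the iterate and is available again in the next sweep. One sweep uses up at most $\rho$ nodes of the tree.
\end{itemize}
The tree is coupled to the signal in such a way that it does not increase the ranks of the exact solution.

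\subsection{Construction of the system}
\paragraph{Parameters.}
Put $\beta=\sqrt\gamma\,(1+\eps)^{-1/4}$ and $\alpha=1/(1+2\beta^2)$. For orthonormal vectors $s,h$, to be specified below, let
$$
 A_0=I+(\alpha-1)ss^\top+\alpha\beta(sh^\top+hs^\top),\qquad \hat s=A_0s=\alpha(s+\beta h).
$$
On the span of $s$ and $h$ the eigenvalues of $A_0$ are $\alpha\bigl(1+\beta^2\pm\beta\sqrt{1+\beta^2}\bigr)$. The remaining eigenvalue $1=(h,A_0h)$ lies between them. Since $\beta^2<\gamma$,
$$
 \cond A_0=\bigl(\beta+\sqrt{1+\beta^2}\bigr)^2<\bigl(\sqrt\gamma+\sqrt{1+\gamma}\bigr)^2=\kappa .
$$
Fix $\eta=\eta(\kappa,\eps)>0$ such that $8\eta^2\le\eps\alpha$ and every symmetric matrix within distance $4\eta$ of $A_0$ in the spectral norm is SPD with condition number at most $\kappa$.

Put $B=\rho+1$ and $w=\eta^2/\sqrt B$. Let $M$ and $p$ be the smallest integers with
\begin{equation}\label{eq:Mp}
 B^{M-2}\ge N,\qquad (2/3)^p<(w/2)^{2M}.
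\end{equation}
Then $M\log B\le3\log(2\rho N)$, and so $p+1+2M\le C\log(2\rho N)$ with $C=C(\kappa,\eps)$. We divide the modes into a \emph{head} of length $\ell=m+p+1$ and a \emph{gate} of length $2M$, where $m=d-p-1-2M$. By~\eqref{eq:d},
\begin{equation}\label{eq:m}
 m\ge(1+\eps)\frac{\rho+1}{\gamma(r-1)} .
\end{equation}
The middle of the gate is $k_0=\ell+M$. Finally, choose $\theta_0>\ldots>\theta_\rho>0$ with $\sum_i\theta_i^2=1$ and $\theta_0^2\le\sqrt{1+\eps}\,\theta_\rho^2$. Since $\theta_0^2>1/(\rho+1)$, we get
\begin{equation}\label{eq:theta}
 \beta^2\theta_\rho^2>\frac1{m(r-1)},\qquad \theta_\rho^2>\frac{\theta_0^2}2 .
\end{equation}

\paragraph{Signal and shield.}
We call the coordinate vectors of $\R^n$ \emph{letters} and write their tensor products as \emph{words}, with powers denoting repetition. The letters are the \emph{digits} $0,1,\ldots,B$, the symbols $\la_1,\ldots,\la_\rho$, and the symbols $\lb_i,\lc_i$ for $0\le i\le\max(\rho,r-2)$. Thus $n\le4(\rho+r)$. We also write $\la_0$ for the digit $0$. On the head define the unit vectors
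$$
 s_i=\frac1{\sqrt m}\sum_{j=1}^m 0^{j-1}\lb_i\lc_i^{\ell-j},\qquad
 h_i=\sum_{j=m+1}^{\ell}\omega_j\,\la_i^{j-1}\lb_i\lc_i^{\ell-j},
$$
where $\omega_j^2=\frac13(\frac23)^{j-m-1}$ for $j<\ell$, and $\omega_\ell^2=(\frac23)^p$. Put
\begin{equation}\label{eq:sh}
 y=0^d,\qquad
 s=\frac1{\sqrt{r-1}}\sum_{i=0}^{r-2}s_i\otimes\lc_i^{2M},\qquad
 h=\sum_{i=0}^{\rho}\theta_i\,h_i\otimes\lc_i^{2M}.
\end{equation}
These three vectors are orthonormal.

\paragraph{The tree.}
A \emph{node} is a string $v$ over $\{1,\ldots,B\}$ of length (\emph{depth}) $|v|\le M$. The root is the empty string $\varnothing$, and the children of $v$ are the strings $vg$, $g=1,\ldots,B$. With $\bar v$ denoting the reversed string, a node is encoded by the word
$$
 \node v=0^\ell\;v\,0^{M-|v|}\;0^{M-|v|}\,\bar v,\qquad \node\varnothing=y .
$$
Each half of the gate determines $v$.

Take weights $w_{j,g}\in(w/2,w)$ for $j=1,\ldots,M$ and $g=1,\ldots,B$. On the first half of the gate let
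$$
 S_g=\sum_{j=1}^M w_{j,g}\;D^{\otimes(j-1)}\otimes E_{g0}\otimes E_{00}^{\otimes(M-j)},
$$
where $E_{g0}$ is the matrix unit which sends the letter $0$ to $g$, and $D$ is the projector onto the digits $1,\ldots,B$. This operator appends $g$ to a node. Its TT--ranks are at most $2$, and $\|S_g\|\le w$. Let $S'_g$ be its mirror image on the second half of the gate, with all weights equal to one, and put $S=\sum_g I\otimes S_g\otimes S_g'$. The terms of this sum have orthogonal ranges, so $\|S\|\le w\sqrt B=\eta^2$. For $|v|<M$ we have
$$
 S\node v=\sum_{g=1}^B w_{|v|+1,g}\node{vg},\qquad S^\top\node{vg}=w_{|v|+1,g}\node v .
$$
Moreover, $S\node v=0$ if $|v|=M$, $S^\top y=0$, and both $S$ and $S^\top$ annihilate $s$ and $h$.

\paragraph{The matrix.}
Define
\begin{equation}\label{eq:A}
 A=A_0-S-S^\top-\eta\bigl(\hat s y^\top+y\hat s^\top\bigr)+\eta^{-1}\bigl((Sy)s^\top+s(Sy)^\top\bigr).
\end{equation}

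\begin{lemma}\label{lem:data}
This system has properties 1 and 2 of Theorem~\ref{thm:lower}, and $x_\star=(y+\eta s)/(1-\alpha\eta^2)$.
\end{lemma}
\begin{proof}
We have $\hat s\perp y$, $Sy\perp s$, $\|\hat s\|\le1$ and $\|Sy\|\le\eta^2$. Hence $\|A-A_0\|\le2\eta^2+2\eta\le4\eta$, and $A$ is SPD with $\cond A\le\kappa$. The formula for $x_\star$ follows from
$$
 Ay=y-Sy-\eta\hat s,\qquad As=\hat s-\alpha\eta y+\eta^{-1}Sy .
$$
In the $k$-th unfolding of $s$ or $y+\eta s$, every row except that of $0^k$ is a multiple of one of the $r-1$ words $\lc_i^{d-k}$. Both vectors thus have TT--ranks at most $r$. In the same way the TT--ranks of $h$ are at most $2B$. Those of $S$ and $Sy$ are at most $2B$ as well. Ranks are subadditive in sums and multiply in outer products, which gives the bound for $A$.
\end{proof}

\paragraph{Alternating sweeps.}
In this case we append a second, reversed head after the gate. Its parameter $m'$ also satisfies~\eqref{eq:m}, which the doubled condition~\eqref{eq:d} allows. The $i$-th terms of $s$ and $h$ in~\eqref{eq:sh} receive the reversed vectors $s_i$ and $h_i$, built with $m'$, as additional tensor factors. The words $y$ and $\node v$ are extended by the digit $0$, and $S$ by the identity. Lemma~\ref{lem:data} remains true: the row count applies for $k\le k_0$, with the new factors attached to the rows, and its mirror image applies for $k\ge k_0$. The next two lemmas hold for both constructions.

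\subsection{Galerkin solutions on subtrees}
A \emph{subtree} is a set $T$ of nodes which contains the root and the parent of each of its other nodes. Its \emph{boundary} $\partial T$ consists of the nodes outside $T$ whose parents are in $T$. Let $f_T=\sum_{v\in T}f_T(v)\node v$ minimize $J$ on the span of $\node v$, $v\in T$. For instance, $f_{\{\varnothing\}}=y$. We will see that all iterates of AMEn have this form.

\begin{lemma}\label{lem:tree}
For every subtree $T$ the following holds.
\begin{enumerate}
\item[(a)] The coefficients $f_T(v)$, $v\in T$, are positive, and
\begin{equation}\label{eq:res}
 y-Af_T=\sum_{v\in\partial T}\zeta_v\node v+K(\beta h+\xi s),
\end{equation}
where $\zeta_v\ge(w/2)^M$, $0<K\beta\le1$ and $0<\xi\le1$.
\item[(b)] $J(f_T)\ge(1-\eps)J(y)$ and $\|x_\star-f_T\|\ge\frac\eta2\|x_\star\|$.
\item[(c)] Let $F$ consist of a node and all its descendants. If a subtree $T'$ satisfies $T'\cap F=T\cap F$, then the restrictions of $f_{T'}$ and $f_T$ to $F$ differ by a positive factor.
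\end{enumerate}
Moreover, for almost all choices of the weights,
\begin{enumerate}
\item[(d)] $\sum_{v\in G}\zeta_v^2\ne\sum_{v\in G'}\zeta_v^2$ for all $T$ and all disjoint nonempty $G,G'\subset\partial T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Galerkin matrix is $I-E_T$, where $E_T$ is the weighted adjacency matrix of $T$. It is nonnegative, and $\|E_T\|\le2\eta^2\le1/4$. The series $f_T=\sum_{i\ge0}E_T^iy$ shows that $f_T(v)$ is at least the product $\pi_v=\prod_jw_{j,v_j}$ of the weights on the path from the root to $v$. The equation at the root gives
$$
 0\le\mu:=(Sy,f_T)=f_T(\varnothing)-1\le\sum_{i\ge2}(2\eta^2)^i\le8\eta^4\le\eps\alpha\eta^2 .
$$
By~\eqref{eq:A},
$$
 Af_T=(I-S-S^\top)f_T-\eta f_T(\varnothing)\hat s+\eta^{-1}\mu s .
$$
This is~\eqref{eq:res} with
$$
 \zeta_{vg}=w_{|v|+1,g}f_T(v),\qquad K=\alpha\eta f_T(\varnothing),\qquad
 \xi=1-\frac{\mu}{\alpha\eta^2f_T(\varnothing)} .
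$$
The bounds in (a) follow, since $\alpha\beta\le1/2$ and $1\le f_T(\varnothing)\le2$.

Galerkin orthogonality gives $J(f_T)=(y,x_\star)-(y,f_T)=J(y)-\mu$, where $J(y)=\alpha\eta^2/(1-\alpha\eta^2)\ge\alpha\eta^2$. Since $f_T\perp s$, we also have $\|x_\star-f_T\|\ge(x_\star,s)=\eta\|x_\star\|/\sqrt{1+\eta^2}$. This proves (b).

In (c) we may assume that the top node $v$ of $F$ lies in $T$ and is not the root. The only edge which leaves $F$ joins $v$ to its parent. Hence both restrictions are positive multiples of $(I-E_{T\cap F})^{-1}\node v$.

For (d), regard $\zeta_v$ as a rational function of the weights. Its expansion at zero is $\pi_v$ plus terms of higher degree, and different nodes have different monomials $\pi_v$. The lowest-degree part of $\sum_{v\in G}\zeta_v^2$ is the sum of $\pi_v^2$ over the nodes of smallest depth in $G$. The two sums in (d) are therefore different rational functions, and agree only on a null set. There are finitely many triples $T,G,G'$.
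\end{proof}

From now on the weights satisfy (d). This excludes ties in the SVD.

\subsection{Analysis of one sweep}
The $k$-\emph{prefix} of a word consists of its first $k$ letters, and the $k$-\emph{suffix} of the remaining ones. We say that the right interfaces \emph{fit} $T$ if $\cR_k$ is spanned by words for all $k\ge k_0$, and $\cR_{k_0}$ is spanned by the $k_0$-suffixes of $\node v$, $v\in T$. Symmetrically, the left interfaces fit $T$ if $\cL_k$ is spanned by words for all $k\le k_0$, and $\cL_{k_0}$ is spanned by the $k_0$-prefixes of $\node v$, $v\in T$.

\begin{lemma}\label{lem:sweep}
Let $|\partial T|>\rho$, and start a plain or deflated forward sweep from $f_T$ with right interfaces which fit $T$. Then the sweep returns $f_{T'}$, where $T'=T\cup G$, $G\subset\partial T$ and $|G|\le\rho$. The new left interfaces fit $T'$.
\end{lemma}

\begin{proof}
\emph{Step 1: the iterate does not move for $k\le k_0$.}
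By nestedness, the elements of $\cW_k$ are combinations of words whose $k_0$-suffix is that of some $\node v$, $v\in T$. No word in~\eqref{eq:res} has such a suffix, so $z=y-Af_T$ is orthogonal to $\cW_k$. Since $u_{k-1}\in\cW_k$, induction gives $u_k=f_T$ and $z_k=z$ for $k\le k_0$.

For these $k$, each column of the $k$-th unfolding of $f_T$ has at most one nonzero entry. Hence $\col_kf_T$ is spanned by the $k$-prefixes of $\node v$, $v\in T$.

\emph{Step 2: the SVD selects words.}
We prove by induction on $k\le k_0$ that $\cL_k$ is spanned by words, none of which has a letter $\lb_i$ at a position smaller than $\ell$. Assume this for $\cL_{k-1}$. Then $P_{k-1}z$ is obtained from~\eqref{eq:res} by deleting the words whose $(k-1)$-prefix is not in $\cL_{k-1}$.

Each remaining word is determined by its $k$-suffix. Indeed, if position $k_0+1$ holds a digit, the word is some $\node v$, and the suffix determines $v$. Otherwise this position holds $\lc_i$, which gives $i$. The position $j$ of $\lb_i$ in the first head is either visible in the suffix or, by the induction hypothesis, equal to $\min(k,\ell)$. The pair $(i,j)$ determines the prefix.

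Therefore the rows of the $k$-th unfolding of $P_{k-1}z$ are mutually orthogonal. Call a prefix with a nonzero row a \emph{candidate}, and the squared norm of the row its \emph{mass}. The candidates are left singular vectors, and the masses are the squared singular values. Deflation removes the candidates which lie in $\col_kf_T$. Unless there is a tie at the cut, $\cZ_k$ is spanned by the $\rho$ heaviest candidates, or by all of them if there are fewer. There are two cases.

\emph{Case $k<\ell$.} A candidate is either a word $\la_i^k$ or ends with some $\lb_i$. The mass of a candidate $\la_i^k$ is
$$
 K^2\beta^2\theta_i^2\,(2/3)^{\max(k-m,0)}
$$
for $i\ge1$, and is at least this value for $i=0$. The mass of a candidate ending with $\lb_i$ is
$$
 \frac{K^2\xi^2}{m(r-1)}\quad\text{if }k\le m,\qquad
 \tfrac12K^2\beta^2\theta_i^2\,(2/3)^{k-m}\quad\text{if }k>m .
$$
By~\eqref{eq:theta}, every candidate of the first kind is strictly heavier than every candidate of the second kind. Those of the first kind are strictly ordered by $i$. Since $\col_kf_T$ is spanned by $\la_0^k$, we find successively for $k=1,\ldots,\ell-1$ that $\cL_k$ is spanned by $\la_0^k,\ldots,\la_{\rho-1}^k$ in the plain version, and by $\la_0^k,\ldots,\la_\rho^k$ in the deflated one. In particular, the whole signal is discarded.

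\emph{Case $\ell\le k\le k_0$.} A candidate is either a prefix of some $\node v$, $v\in\partial T$, or a prefix of a shield word $\la_i^{\ell-1}\lb_i\lc_i\lc_i\ldots$ The former have masses at least $(w/2)^{2M}$, which are distinct by Lemma~\ref{lem:tree}(d). The latter have the distinct masses $K^2\beta^2\theta_i^2(2/3)^p$, which are smaller than $(w/2)^{2M}$ by~\eqref{eq:Mp}. There are no ties, and the induction is complete.

\emph{Step 3: the shield does not pass the gate.}
Suppose that $\cL_{k_0}$ contains a shield prefix. By nestedness, a shield prefix was selected at every step $k=\ell,\ldots,k_0$. At each of these steps all heavier candidates entered $\cL_k$ too. By induction on $k$, the space $\cL_k$ then contains the $k$-prefixes of all $\node v$, $v\in\partial T$. For $k=k_0$ these are more than $\rho$ distinct words orthogonal to $\col_{k_0}f_T$, which is impossible.

Hence the left interfaces fit $T'=T\cup G$ for some $G\subset\partial T$ with $|G|\le\rho$.

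\emph{Step 4: the rest of the sweep computes $f_{T'}$.}
For $k\ge k_0$ the $k$-prefix of $\node v$ determines $v$, so we identify combinations of such prefixes with functions on the nodes. Divide the nodes into $k$-\emph{classes} according to the $k$-suffix of $\node v$, and put $j_k=\max(k_0+M-k,0)$. The suffix records the first $j_k$ letters of $v$. Thus a $k$-class is either a single node of depth less than $j_k$, or a node of depth $j_k$ with all its descendants. Define
$$
 T_k=\{v\in T':\text{ the $k$-suffix of $\node v$ lies in }\cR_k\},\qquad G_k=T'\setminus T_k .
$$
By nestedness, $T=T_{k_0}\subset T_{k_0+1}\subset\ldots\subset T_d=T'$. A node of $G$ which is deeper than $j_k$ shares its $k$-suffix with an ancestor in $T$, and so belongs to $T_k$. Hence the nodes of $G_k$ have depth at most $j_k$. They have no descendants in $T'$, so each of them is the only node of $T'$ in its $k$-class.

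We claim that $u_k=f_{T_k}$ and that, for $k<d$, the space $\cL_k$ is spanned by the restrictions of $f_{T_k}$ to the $k$-classes together with the indicators of the nodes of $G_k$. Note that these restrictions span $\col_kf_{T_k}$. For $k=k_0$ the claim is proved in Steps 1--3. Assume it for some $k<d$, and let $f=f_{T_{k+1}}$.

First, $f\in\cW_{k+1}$. If a $k$-class contains a node of $G_k$, the restriction of $f$ to it is a multiple of the indicator of that node. Any other $k$-class meets $T_k$ and $T_{k+1}$ in the same set. The restrictions of $f$ and $f_{T_k}$ to it are then proportional, trivially for a single node and by Lemma~\ref{lem:tree}(c) otherwise. Thus $\col_kf\subset\cL_k$. In addition, all words of $f$ have their $(k+1)$-suffixes in $\cR_{k+1}$.

Second, $f$ satisfies the Galerkin condition. The space $\cL_k$ consists of functions supported on $T'$, and it contains the indicators of the nodes of $\partial T_{k+1}\cap T'=G_{k+1}$. So~\eqref{eq:res}, applied to $T_{k+1}$, gives
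\begin{equation}\label{eq:proj}
 P_k(y-Af)=\sum_{v\in G_{k+1}}\zeta_v\node v .
\end{equation}
The $(k+1)$-suffixes of these words do not lie in $\cR_{k+1}$. As this space is spanned by words, they are orthogonal to it. Hence $y-Af\perp\cW_{k+1}$, and $u_{k+1}=f$.

Finally, let $k+1<d$. The sum~\eqref{eq:proj} has at most $\rho$ terms, with distinct $(k+1)$-prefixes and distinct $(k+1)$-suffixes. Deflation does not change it, because $f$ vanishes on $G_{k+1}$. Therefore $\cZ_{k+1}$ is spanned by the indicators of the nodes of $G_{k+1}$. This proves the claim for $k+1$. For $k=d$ we obtain $x=f_{T'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Properties 1 and 2 are given by Lemma~\ref{lem:data}.

The minimal right interfaces of $f_T$ fit $T$, because for $k\ge k_0$ each row of its $k$-th unfolding has at most one nonzero entry. So Lemma~\ref{lem:sweep} can be applied repeatedly to forward sweeps, starting from $y=f_{\{\varnothing\}}$, as long as $|\partial T|>\rho$.

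With alternating sweeps, the conclusion of Lemma~\ref{lem:sweep} is the hypothesis of its mirror image. The mirror image is valid, since the proof uses only Lemma~\ref{lem:tree} and the form of $s$, $h$ and $\node v$. In the construction with two heads this form is preserved by reversal.

Before each of the first $N$ sweeps we have $|T|\le1+\rho(N-1)\le B^{M-1}$, by~\eqref{eq:Mp}. Each of the $B$ branches below the root has at least $B^{M-1}$ nodes, and $T$ also contains the root. Hence no branch is contained in $T$, each branch contains a boundary node, and $|\partial T|\ge B>\rho$.

The first $N$ sweeps therefore return vectors of the form $f_T$, and Lemma~\ref{lem:tree}(b) gives property 3 with $c=\eta/2$.
\end{proof}

\begin{remark}
The Gram matrices of the projected residuals are diagonal in the basis of words for $k\le k_0$, and have rank at most $\rho$ afterwards. Therefore $\rho$ steps of the Cholesky decomposition with largest diagonal pivots, cf.~\cite[Sec.~4.2]{ds2}, give the same spaces $\cZ_k$, provided that words are used as bases of the interfaces which they span. Under this convention Theorem~\ref{thm:lower} holds for the Cholesky--based enrichment too.
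\end{remark}

\begin{remark}
There is no conflict with~\cite[Thm.~2]{ds2}. In our example the truncations along one sweep discard almost all of the residual, so no prescribed relative accuracy is met.
\end{remark}

\section{AMEn with rounding}\label{sec:round}
Theorem~\ref{thm:lower} lets the ranks grow freely, but it concerns a particular enrichment rule and initial guess. Implementations also round the iterates. In that setting both restrictions can be removed, in the smaller range $\rho\le r-3$.

In a \emph{rounded} sweep, each $u_k$ with $k<d$ is replaced, before the expansion, by the SVD truncation of its $k$-th unfolding to the smallest rank with relative Frobenius error at most $\tol$. The space $\cZ_k\subset\cL_{k-1}\otimes\R^n$ may now be \emph{any} space of dimension at most $\rho$. It may come from the auxiliary ALS iteration of~\cite[Sec.~4.3]{ds2}, be random, or even depend on $x_\star$.

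Let $d$ be even, take the letters $0,\ldots,r-1$, and put
\begin{equation}\label{eq:pairs}
 y=0^d,\qquad h=\phi^{\otimes d/2},\qquad
 \phi=\frac1{\sqrt{r-1}}\sum_{i=1}^{r-1}i\otimes i,\qquad
 A=I-\Omega\,(yh^\top+hy^\top),
\end{equation}
where $\Omega=(\kappa-1)/(\kappa+1)$. Then $\cond A=\kappa$, the TT--ranks of $A$ are at most $2r-1$, and $x_\star=(y+\Omega h)/(1-\Omega^2)$ has TT--ranks at most $r$.

\begin{theorem}\label{thm:round}
Let $\kappa>1$, $r\ge\rho+3$, and let $d$ be even and so large that
$$
 \nu=\left(\frac{\rho+1}{r-1}\right)^{d/4}\le\min(\tol,\Omega/8).
$$
Apply rounded forward or alternating sweeps to~\eqref{eq:pairs}, with any enrichment rule and any initial guess whose interface spaces have dimensions at most $\rho+1$. Then every iterate satisfies $\|x_\star-x\|\ge\frac\Omega2\|x_\star\|$.
\end{theorem}

\begin{proof}
We first show that every $v$ with TT--ranks at most $\rho+1$ satisfies
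\begin{equation}\label{eq:overlap}
 |(v,h)|\le\nu\|v\| .
\end{equation}
Let $\hat P_k$ be the orthogonal projector onto $\col_kv\otimes(\R^n)^{\otimes(d-k)}$, and $\hat P_0=I$. The ranges of these projectors decrease with $k$ and contain $v$. The vector $\hat P_{2i-2}h$ still has the factor $\phi$ in the modes $2i-1$ and $2i$. Its $(2i-1)$-th unfolding therefore has $r-1$ equal singular values, and all others are zero. It follows that
$$
 \|\hat P_{2i}h\|^2\le\|\hat P_{2i-1}h\|^2\le\frac{\rho+1}{r-1}\|\hat P_{2i-2}h\|^2 .
$$
Multiplying over $i=1,\ldots,d/2$ gives~\eqref{eq:overlap}.

Suppose that all current interface spaces have dimensions at most $\rho+1$, and let $P$ be the orthogonal projector onto $\cW_k$. All elements of $\cW_k$ have TT--ranks at most $\rho+1$, so $\|Ph\|\le\nu$. The Galerkin equation reads
$$
 u_k=\bigl(1+\Omega(h,u_k)\bigr)Py+\Omega(y,u_k)Ph .
$$
The $k$-th unfolding of $Py$ has rank at most one, since $P$ and $y$ both factor between the modes $k$ and $k+1$. The second term has norm at most $\nu\|u_k\|\le\tol\|u_k\|$. Hence the rounding leaves rank at most one, and $\dim\cL_k\le\rho+1$. By induction, every iterate $x$ has TT--ranks at most $\rho+1$.

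Now~\eqref{eq:overlap} gives
$$
 \|x_\star-x\|\ge(x_\star-x,h)\ge\frac{\Omega}{\sqrt{1+\Omega^2}}\|x_\star\|-\nu\bigl(\|x_\star\|+\|x_\star-x\|\bigr).
$$
As $\nu\le\Omega/8\le1/8$, the relative error is at least $\frac89\bigl(\frac1{\sqrt2}-\frac18\bigr)\Omega\ge\Omega/2$.
\end{proof}

\begin{remark}
The stopping test of~\cite[Sec.~5.2]{ds2} accepts a sweep if all local residuals before the updates are below $\tol$. Start from $t=y$ with minimal interfaces. Then $y-Ay=\Omega h$, so the local residuals vanish for $k<d$, and the last one has norm at most $\Omega\nu<\tol$. The test thus reports convergence after the first sweep. With the values $\rho=4$ and $\tol=10^{-5}$ used in~\cite{ds2}, this happens for $\kappa=2$, $r=21$ and $d=34$, while the relative error is at least $1/6$.
\end{remark}

\section{Conclusion}
We have located the enrichment rank at which exact, unrounded AMEn with SVD--based enrichment becomes efficient on all SPD systems with condition number at most $\kappa>1$ and solution ranks at most $r\ge2$. For forward sweeps and $d\to\infty$, the critical value of $\rho/d$ lies between $\gamma(r-1)$ and $\gamma r$ in the deflated version, and between $\gamma(r-1)$ and $(\gamma+1)r$ in the plain one. Above this range, a number of sweeps linear in $d$ halves the energy. Below it, exponentially many sweeps may be needed, although the data have polynomial size.

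The examples are artificial and do not question the performance observed in applications. They show that a good condition number and small TT--ranks of the matrix, the right-hand side and the solution cannot alone explain the success of a constant $\rho$.

Several questions remain. One is the exact constant, including the case $r=1$, which our lower bound does not cover. Another is the role of randomness. Theorem~\ref{thm:lower} relies on exact zeros in the interfaces, and we do not know whether a random initial guess or random padding lowers the threshold when no rounding is done. With rounding, Theorem~\ref{thm:round} rules out $\rho\le r-3$ for initial guesses of ranks at most $\rho+1$. For the ALS--based enrichment the range of larger $\rho$ is open.

\end{document}
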